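\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}

\title{Exact Density Thresholds for Pinwheel Scheduling\\ with Three Distinct Real Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In pinwheel scheduling with real periods, one task is performed each day, and a task of period $a$ must appear at least $l$ times in every $\lceil la\rceil$ consecutive days, for every positive integer $l$. Fujiwara, Miyagi, and Ouchi proved that this can be achieved when the periods take three distinct values and their reciprocals have sum, called the density, at most $\frac56$. The bound $\frac56$ has since been extended to all instances. We determine how far it can be raised for three distinct real values $c_1<c_2<c_3$ with arbitrary multiplicities. Density at most $1-\frac{B-2}{B(B-1)}$ suffices, where $B=\lceil c_2\rceil$. So does density at most $1-\frac{m-1}{m(m+1)}$, where $m=\lceil c_1\rceil$. These bounds are best possible for every $B\ge3$ and every $m\ge2$. The second is the bound in a conjecture of Kawamura that is known to fail for general instances. For $d$ distinct values $c_1<\dots<c_d$, we show that density at most $1-\sum_{j=2}^{d-1}1/c_j$ suffices. For four distinct values with $c_2\ge b$, the threshold is $1-2/b+O(b^{-3/2})$. None of the proofs uses a computer.
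\end{abstract}

\section{Introduction}
\label{sec:introduction}

The pinwheel scheduling problem of \citet{Holte1989} asks whether recurring tasks, each of which must be repeated within a given period, can share a server that handles one task a day. We study its extension to real periods, due to \citet{Kawamura2026}. Write $\mathbb N=\{1,2,\dots\}$ and $[k]=\{1,\dots,k\}$. A \emph{real-valued instance} is a sequence $A=(a_i)_{i\in[k]}$ of \emph{periods} $a_i\ge1$. It is \emph{integer-valued} if all periods are integers. A \emph{schedule} is a map $S:\mathbb Z\to[k]$ from days to tasks, and a \emph{window} is a finite set of consecutive days. The schedule is \emph{valid} for $A$ if each task $i$ meets the following requirement:
\begin{quote}
for every $l\in\mathbb N$, every window of $\lceil la_i\rceil$ days contains at least $l$ days $t$ with $S(t)=i$.
\end{quote}
For an integer period, the case $l=1$ implies all the others. An instance with a valid schedule is \emph{schedulable}. We write $|w|$ for the schedule that repeats the word $w$ forever. For example, $|12123|$ is valid for $(\frac52,\frac52,5)$.

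The \emph{density} $D(A)=\sum_{i\in[k]}1/a_i$ of a schedulable instance is at most $1$. \citet{CC93} conjectured that density at most $\frac56$ guarantees a schedule for integer periods, and \citet{Kawamura2026} proved it. Our starting point is the following result on real periods.

\begin{theorem}[\citealp{FMO}]
\label{thm:FMO}
Every real-valued instance with three distinct values and density at most $\frac56$ is schedulable.
\end{theorem}

\citet{FGOW} have since removed the restriction on the number of values by a computer-assisted proof. We keep three values and improve the density bound. The instances $(2,3,c)$ show that $\frac56$ cannot be replaced by a larger constant, so a better bound has to depend on the periods. The following dependence has been proposed.

\begin{conjecture}[\citealp{Kawamura2025}]
\label{conj:kawamura}
Every integer-valued instance with smallest period $m$ and density at most $1-\frac{m-1}{m(m+1)}$ is schedulable.
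\end{conjecture}

The conjecture is now known to be true for $m\le5$ and false for every $m\ge6$; see Section~\ref{subsec:previous}. We show that it holds for every $m$ when there are three distinct values, even real ones. In fact, a bound of this form holds however short the smallest period is.

We say that $A$ \emph{has values} $c_1<\dots<c_d$ if these are exactly the distinct periods of $A$. Each value may occur any number of times. Our main theorem is the following.

\begin{theorem}
\label{thm:main}
Let $A$ be a real-valued instance with three values $c_1<c_2<c_3$, and let $B=\lceil c_2\rceil$. If
\[
D(A)\le 1-\frac{B-2}{B(B-1)},
\]
then $A$ is schedulable.
\end{theorem}

For $B=3,4,5,6,7,8$ the bound equals $\frac56,\frac56,\frac{17}{20},\frac{13}{15},\frac{37}{42},\frac{25}{28}$, and from there it increases to $1$. Theorem~\ref{thm:main} therefore contains Theorem~\ref{thm:FMO} and is strictly stronger whenever $c_2>4$. Its proof does not use Theorem~\ref{thm:FMO}. One further schedule gives the bound of Conjecture~\ref{conj:kawamura}, with the smallest period rounded \emph{up}.

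\begin{theorem}
\label{thm:minimum}
Let $A$ be a real-valued instance with three values $c_1<c_2<c_3$, and let $m=\lceil c_1\rceil$. If $D(A)\le1-\frac{m-1}{m(m+1)}$, then $A$ is schedulable.
\end{theorem}

A simpler form of our argument applies to any number of values. It shows that room for one more task of each intermediate period is enough.

\begin{theorem}
\label{thm:many}
Let $A$ be a real-valued instance with values $c_1<\dots<c_d$, where $d\ge2$. If $D(A)\le1-\sum_{j=2}^{d-1}1/c_j$, then $A$ is schedulable.
\end{theorem}

The \emph{threshold} of a class of instances is the infimum of the densities of its unschedulable members. The next theorem says that Theorems~\ref{thm:main} and~\ref{thm:minimum} are best possible, and that Theorem~\ref{thm:many} is asymptotically best possible for four values. In particular, Theorem~\ref{thm:main} does not extend to four values.

\begin{theorem}
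\label{thm:optimal}
The following hold both for real-valued and for integer-valued instances.

(i) For real $b>2$, the instances with three values and $c_2\ge b$ have threshold $1-\frac{B-2}{B(B-1)}$, where $B=\lceil b\rceil$.

(ii) For real $a>1$, the instances with three values and $c_1\ge a$ have threshold $1-\frac{m-1}{m(m+1)}$, where $m=\lceil a\rceil$.

(iii) The instances with four values and $c_2\ge b$ have threshold $1-\frac2b+O(b^{-3/2})$ as $b\to\infty$.
\end{theorem}

\subsection{Previous Results}
\label{subsec:previous}

\paragraph{Instances with few distinct values.}
For integer periods, \citet{Holte1992} proved that density at most $1$ suffices for two values, and \citet{LinLin} proved that density at most $\frac56$ suffices for three. We will use the real-valued form of the first result.

\begin{theorem}[\citealp{Kawamura2026}]
\label{thm:two}
Every real-valued instance with at most two distinct values and density at most $1$ is schedulable.
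\end{theorem}

\paragraph{Instances with a large smallest period.}
The results in this paragraph allow any number of values. Besides the bound $\frac56$, \citet{FGOW} proved the sharp bounds $\frac{17}{20}$ for real periods at least $4$ and $\frac{13}{15}$ for real periods at least $5$. As reported by \citet{Fetik}, Arisan proved Conjecture~\ref{conj:kawamura} for $m=4,5$ and refuted it for every $m\ge6$. For periods at least $m$, \citet{KKK} gave a sufficient density of the form $1-O(m^{-1/2})$. \citet{Fetik} showed that, for large $m$, the threshold falls short of $1$ by at most $O((\log m)^3/m)$ and by at least $\Omega(\log m/(m(\log\log\log m)^2))$.

Our theorems do not supersede these results for instances with many values. For three values they give the exact threshold for every $m$, and they need weaker assumptions even for small $m$. For instance, density $\frac{17}{20}$ suffices as soon as $c_1>3$ or $c_2>4$, and density $\frac{37}{42}$ suffices as soon as $c_1>5$ or $c_2>6$. For any fixed number $d$ of values, Theorem~\ref{thm:many} gives the sufficient density $1-(d-2)/m$, with no logarithmic factor.

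\paragraph{Other related problems.}
The work closest to ours in method concerns pinwheel \emph{covering}. \citet{Jalan} proved that the covering threshold for three distinct integer periods is $\frac{13}{12}$. That proof gives a Beatty set of days to the smallest period, solves a two-valued problem on the remaining days, and treats three exceptional configurations by explicit schedules. It also shows that the first two steps succeed whenever the density is at least $1+1/c_2$. The reduction in Section~\ref{sec:warmup} is the packing counterpart of these steps, and Section~\ref{sec:main} has the same overall plan. What we add is a rounding estimate that reaches the exact threshold for every $B$ and for real periods (Lemma~\ref{lem:nested}), together with one family of schedules for the infinitely many exceptional configurations (Lemma~\ref{lem:rare}). Beatty sets were used earlier for real periods by \citet{Kawamura2026} and \citet{FMO}.

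\section{A Warm-Up: A Bound for Any Number of Distinct Values}
\label{sec:warmup}

We prove Theorem~\ref{thm:many} first, since it shows the basic construction without the fine estimates. We begin with three elementary lemmas that are used throughout.

\begin{lemma}[\citealp{Kawamura2026}]
\label{lem:basic}
A schedulable real-valued instance stays schedulable if a period is increased, or if a period $a$ is replaced by $q$ copies of $qa$ for some $q\in\mathbb N$.
\end{lemma}

A \emph{gap} of a task is the difference between two successive days on which it is performed.

\begin{lemma}
\label{lem:criteria}
A task of period $a$ meets its requirement if either of the following holds.

(i) Every window of $L$ days contains the task more than $L/a-1$ times, for all $L\in\mathbb N$.

(ii) The task occurs in a periodic schedule, and any $l$ consecutive gaps of it have sum at most $\lceil la\rceil$, for all $l\in\mathbb N$.
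\end{lemma}

\begin{proof}
Take a window of $L=\lceil la\rceil$ days. Under (i), it contains the task more than $l-1$ times. Under (ii), it contains the $l$ occurrences that follow the last occurrence before the window.
\end{proof}

For $0<\alpha<1$, define the Beatty set
\[
E(\alpha)=\{t\in\mathbb Z\mid \lfloor t\alpha\rfloor>\lfloor(t-1)\alpha\rfloor\}.
\]

\begin{lemma}
\label{lem:beatty}
Every window of $L$ days contains at least $\lfloor\alpha L\rfloor$ days in $E(\alpha)$ and at least $\lfloor(1-\alpha)L\rfloor$ days outside $E(\alpha)$.
\end{lemma}

\begin{proof}
The days $s+1,\dots,s+L$ include exactly $\lfloor(s+L)\alpha\rfloor-\lfloor s\alpha\rfloor$ elements of $E(\alpha)$. This number is $\lfloor\alpha L\rfloor$ or $\lceil\alpha L\rceil$, and $L-\lceil\alpha L\rceil=\lfloor(1-\alpha)L\rfloor$.
\end{proof}

In an instance with values $c_1<\dots<c_d$, \emph{group $j$} consists of the tasks of period $c_j$. We denote its size by $q_j$ and call $q_j/c_j$ its \emph{frequency}. A set $T$ of days \emph{serves} group $j$ if, for all $l\in\mathbb N$, every window of $\lceil lc_j\rceil$ days contains at least $lq_j$ days of $T$. Handing the days of such a set to the tasks of the group in cyclic order meets all their requirements. By Lemma~\ref{lem:beatty}, the set $E(q_j/c_j)$ serves group $j$.

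\begin{proof}[Proof of Theorem~\ref{thm:many}]
We use induction on $d$. The case $d=2$ is Theorem~\ref{thm:two}. Let $d\ge3$, and put $X=q_1/c_1$ and $v=1-X-1/c_2$. The hypothesis says that
\[
\sum_{j=2}^d\frac{q_j}{c_j}+\sum_{j=3}^{d-1}\frac1{c_j}\le v.
\]
In particular, $vc_j\ge1$ for $j\ge2$. Let $A'$ consist of $q_j$ tasks of period $vc_j$ for $j=2,\dots,d$. Dividing the inequality by $v$ shows that $A'$ satisfies the hypothesis for $d-1$ values, so it has a valid schedule.

Give $E(X)$ to group~1, and run the schedule of $A'$ on the remaining days in their natural order. For $j\ge2$, Lemma~\ref{lem:beatty} shows that a window of $\lceil lc_j\rceil$ days contains at least
\[
\lfloor(1-X)lc_j\rfloor\ge\lfloor lvc_j+1\rfloor\ge\lceil lvc_j\rceil
\]
remaining days. Hence it contains each task of group $j$ at least $l$ times.
\end{proof}

For three values, this gives the sufficient density $1-1/c_2$, which is only $\frac23$ when $c_2=3$. The loss comes from giving up a whole day to rounding in every window.

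\section{Proof of Theorem~\ref{thm:main}}
\label{sec:main}

For integers $n\ge3$, put
\[
g(n)=\frac{n-2}{n(n-1)}=\frac1n-\frac1{n(n-1)}.
\]
Since $g(n)-g(n+1)=\frac{n-3}{(n-1)n(n+1)}$, the function $g$ is non-increasing, with $g(3)=g(4)=\frac16$.

Throughout this section, $A$ satisfies the hypothesis of Theorem~\ref{thm:main}. Then $D(A)\le1$, which forces $c_2>2$. Thus $B\ge3$ and $D(A)\le1-g(B)$. We write
\[
X=\frac{q_1}{c_1},\qquad Y=\frac{q_2}{c_2},\qquad Z=\frac{q_3}{c_3}
\]
for the three frequencies. The theorem is contained in the following lemma.

\begin{lemma}
\label{lem:cases}
The instance $A$ satisfies at least one of the following conditions, and each of them implies that $A$ is schedulable.

(I) $\lfloor(1-X)\lceil lc_j\rceil\rfloor>lq_j$ for all $l\in\mathbb N$ and $j\in\{2,3\}$.

(II) The integer $M=B-1-q_2$ is positive and, with $\theta=\frac1{B(B-1)}$,
\[
X+Z\le\frac MB+\theta,\qquad Y+Z\le\frac{q_2}B+\theta,\qquad Z\le\theta.
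\]

(III) $2\max\{X,Y\}+Z\le1$.
\end{lemma}

We construct the schedules for cases (I) and (II) before proving Lemma~\ref{lem:cases}. Condition (I) looks at groups 2 and 3 one at a time: after $E(X)$ is removed, each of them alone would have a day to spare in each of its windows. Under our density bound, this is enough for the two groups to fit together.

\begin{lemma}
\label{lem:nested}
If $A$ satisfies (I), then $A$ is schedulable.
\end{lemma}

\begin{proof}
Put $W=1-X$, $V=Y+Z$, and $\sigma=W-V=1-D(A)\ge g(B)$. For $l,l'\in\mathbb N$, let
\begin{align*}
n&=\lceil lc_2\rceil, & P&=lq_2, & N&=\lfloor Wn\rfloor,\\
n'&=\lceil l'c_3\rceil, & P'&=l'q_3, & N'&=\lfloor Wn'\rfloor.
\end{align*}
Then $n,n'\ge B$, $P\le Yn$, and $P'\le Zn'$. By (I), we also have $N>P$ and $N'>P'$. We claim that
\begin{equation}
\label{eq:claim}
\frac PN+\frac{P'}{N'}\le1\qquad\text{for all } l,l'\in\mathbb N.
\end{equation}

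The claim gives a schedule as follows. Let $\beta=\sup_l P/N$. Then $0<\beta<1$, and $\beta N\ge P$ and $(1-\beta)N'\ge P'$ for all $l,l'$. Give $E(X)$ to group~1, and list the other days in increasing order as $(t_i)_{i\in\mathbb Z}$. Give $t_i$ to group~2 if $i\in E(\beta)$, and to group~3 otherwise. By two applications of Lemma~\ref{lem:beatty}, every window of $n$ days contains at least $\lfloor\beta N\rfloor\ge P$ days of group~2. Likewise, every window of $n'$ days contains at least $\lfloor(1-\beta)N'\rfloor\ge P'$ days of group~3. So all three groups are served.

Suppose that \eqref{eq:claim} fails for some $l,l'$. If $N\ge Vn$ and $N'\ge Vn'$, its left side is at most $Y/V+Z/V=1$. Hence at least one of these two inequalities fails. The rest of the proof uses only the facts listed before \eqref{eq:claim}, which are symmetric in groups 2 and 3. We may therefore assume that $N<Vn$, and that $n\le n'$ if $N'<Vn'$ holds as well. Put
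\[
R=N-P\ge1,\qquad \eta=Vn-N>0,\qquad \varepsilon=1-\sigma n.
\]
Then $Wn=N+1+\eta-\varepsilon$. Since $Wn<N+1$, we have $\eta<\varepsilon$. Since $\sigma\ge g(n)$, we have $\varepsilon\le\frac1{n-1}$. Finally, $N\le n-1$ because $W<1$. Altogether,
\begin{equation}
\label{eq:eta}
0<\eta<\varepsilon\le\frac1N.
\end{equation}
Next, $Zn=Vn-Yn\le R+\eta$, so
\begin{equation}
\label{eq:nprime}
n'\ge\frac{P'}Z\ge\frac{P'n}{R+\eta}.
\end{equation}
The failure of \eqref{eq:claim} means $P'/N'>R/N$. As these four numbers are integers,
\begin{equation}
\label{eq:failure}
RN'\le P'N-1.
\end{equation}

We first show that $P'>R$. If $N'<Vn'$, then $n'\ge n$ and hence $N'\ge N$, so \eqref{eq:failure} gives $P'>R$. Otherwise, \eqref{eq:nprime} gives $N'\ge Vn'\ge P'(N+\eta)/(R+\eta)$. Substituting this into \eqref{eq:failure} and using \eqref{eq:eta}, we get
\[
R+\eta\le P'\bigl(N(R+\eta)-R(N+\eta)\bigr)=P'P\eta<P'.
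\]
In both cases, therefore,
\begin{equation}
\label{eq:Plarge}
P'\ge R+1>R+\eta.
\end{equation}

On the other hand, \eqref{eq:failure} and \eqref{eq:nprime} give
\[
P'N+R-1\ge R(N'+1)>RWn'\ge\frac{RP'(N+1+\eta-\varepsilon)}{R+\eta}.
\]
Multiplying by $R+\eta$ and rearranging, we obtain
\[
(R-1)(R+\eta)>P'(R-R\varepsilon-P\eta)>P'(R-N\varepsilon)\ge P'(R-1),
\]
where the last two steps use \eqref{eq:eta}. Since $R\ge1$, this contradicts \eqref{eq:Plarge}.
\end{proof}

In case (II), group~3 is needed only rarely. We repeat a word of length $B-1$ for the first two groups and occasionally insert a day for group~3. The word is chosen so that group~1 tolerates the inserted day. As usual, $w^p$ denotes $p$ copies of a word $w$ in a row.

\begin{lemma}
\label{lem:rare}
Suppose that $A$ satisfies (II). Define $w=w_1\cdots w_{B-1}$ by
\[
w_t=\begin{cases}
1, & \lceil tM/B\rceil>\lceil(t-1)M/B\rceil;\\
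2, & \text{otherwise,}
\end{cases}
\]
and let $p$ be the largest integer with $p(B-1)+1\le1/Z$. In the schedule $|3w^p|$, the days carrying the letter $j$ serve group $j$, for $j=1,2,3$. In particular, $A$ is schedulable.
\end{lemma}

\begin{proof}
The word $w$ has $\lceil(B-1)M/B\rceil=M$ letters 1, and hence $q_2$ letters 2. Since $1/Z\ge B$, we have $p\ge1$. Let $\Lambda=p(B-1)+1$ be the length of $3w^p$. By the choice of $p$,
\[
\Lambda\le\frac1Z<\Lambda+B-1<2\Lambda\le(B-1)\Lambda.
\]
For any $K\ge1$, this and $Z\le\theta$ give
\[
\frac{pK}\Lambda=\frac K{B-1}-\frac K{(B-1)\Lambda}\ge\frac KB+K(\theta-Z)\ge\frac KB+\theta-Z.
\]
Taking $K=M$ and $K=q_2$, we conclude from (II) that
\begin{equation}
\label{eq:rates}
X\le\frac{pM}\Lambda,\qquad Y\le\frac{pq_2}\Lambda,\qquad Z\le\frac1\Lambda.
\end{equation}

The letter 3 appears once every $\Lambda$ days, and $lc_3\ge lq_3\Lambda$. So group~3 is served.

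Give the $q_2$ letters 2 of $w$ to the $q_2$ tasks of group~2, in the same way in every copy of $w$. Each of these tasks has gaps $B-1$, except that every $p$-th gap is $B$. Any $l$ consecutive gaps thus have sum at most $l(B-1)+\lceil l/p\rceil=\lceil l\Lambda/p\rceil$. By \eqref{eq:rates} we have $\Lambda/p\le c_2$, so group~2 is served by Lemma~\ref{lem:criteria}(ii).

It remains to treat group~1. Call a window of $L$ days \emph{deficient} if it contains at most $LX-1$ letters 1. The empty window is not deficient. If no window is deficient, then by Lemma~\ref{lem:criteria}(i) the letter 1 meets the requirement for period $1/X=c_1/q_1$, and so serves group~1. Suppose that there is a deficient window, and let $I$ be a shortest one.

Any $\Lambda$ consecutive days contain $pM\ge\Lambda X$ letters 1. Any $B-1$ consecutive days without a letter 3 contain $M\ge(B-1)X$ letters 1. Removing a block of either kind from an end of a deficient window leaves a deficient window. Hence $I$ has fewer than $\Lambda$ days, so it contains at most one letter 3. Moreover, $I$ neither begins nor ends with $B-1$ days free of the letter 3.

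If $I$ contains a letter 3, it has at most $B-2$ days on each side of that letter. If it contains none, it reads as a factor of $ww$ of length at most $B-2$. In the latter case, inserting a 3 between the two copies of $w$ turns it into a factor of $w3w$ that is at most one day longer and is still deficient. Number the days so that $w3w$ occupies the days $-(B-1),\dots,B-1$. In both cases we have found a deficient window $\{s+1,\dots,s+L\}$ with
\begin{equation}
\label{eq:window}
-B\le s<s+L\le B-1,\qquad L\le2B-3.
\end{equation}

A day $t$ with $-B<t<B$ carries the letter 1 exactly when $\lceil tM/B\rceil>\lceil(t-1)M/B\rceil$. Indeed, this condition has period $B$ in $t$ and fails for $t=0$. Let
\[
r(t)=B\lceil tM/B\rceil-tM\in\{0,\dots,B-1\}.
\]
The window then contains exactly $(LM+r(s+L)-r(s))/B$ letters 1. Since it is deficient and $X<M/B+\theta$, we get
\[
r(s)-r(s+L)>B-\frac L{B-1}.
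\]
The left side is at most $B-1$, so $L\ge B$. The right side exceeds $B-2$ by \eqref{eq:window}, so $r(s)=B-1$ and $r(s+L)=0$. The first equation says that $sM\equiv1\pmod B$, so $M$ is coprime to $B$. The second then shows that $B$ divides $s+L$, and \eqref{eq:window} forces $s+L=0$. Together with $L\ge B$ and $s\ge-B$, this gives $s=-B$. But $r(-B)=0\ne B-1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cases}]
Lemmas~\ref{lem:nested} and~\ref{lem:rare} give schedules in cases (I) and (II). In case (III), put $U=\max\{X,Y\}$. The instance $(1/U,1/U,1/Z)$ is schedulable by Theorem~\ref{thm:two}, and then so is $A$ by Lemma~\ref{lem:basic}.

Now suppose that (I) fails for some $j\in\{2,3\}$ and $l\in\mathbb N$. We show that (II) or (III) holds. Put
\[
n=\lceil lc_j\rceil\ge B,\qquad P=lq_j,\qquad M=n-1-P.
\]
Let $F$ be the frequency of group $j$, and let $F'=Y+Z-F$. Clearly $F\ge P/n$. The failure of (I) gives $(1-X)n<P+1$, that is, $X>M/n$. The inequality $D(A)\le1-g(n)$ can be written as
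\begin{equation}
\label{eq:excess}
\Bigl(X-\frac Mn\Bigr)+\Bigl(F-\frac Pn\Bigr)+F'\le\frac1{n(n-1)}.
\end{equation}
All three terms on the left are non-negative, so each is less than $1/n$. Since $Y\ge1/c_2\ge1/n$, the frequency $F'$ cannot be that of group~2. Hence $j=2$, $F=Y$, and $F'=Z$. Similarly, $X\ge1/c_1>1/n$ implies $M\ge1$.

If $l=1$, then $n=B$ and $P=q_2$, and \eqref{eq:excess} gives (II).

Let $l\ge2$. Then $n\ge2B-1$, because $c_2>B-1$. From $1-g(B)\ge X+Y>(n-1)/n$ we get $ng(B)<1$. For $B\ge4$ this is impossible, since
\[
(2B-1)g(B)-1=\frac{B^2-4B+2}{B(B-1)}>0.
\]
So $B=3$ and $n=5$. As $c_2>2$, we must have $l=2$. Then $P=2q_2$ is even and $M=4-P\ge1$, so $P=M=2$. Now \eqref{eq:excess} gives $\max\{X,Y\}+Z\le\frac25+\frac1{20}<\frac12$, which implies (III).
\end{proof}

As an illustration, take $A=(\frac{11}8,7,100)$. Its density is about $0.8801$, just below the bound $\frac{37}{42}$ for $B=7$. It satisfies (II) with $M=5$, and Lemma~\ref{lem:rare} yields the schedule $|3(111211)^{16}|$.

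\section{Proof of Theorem~\ref{thm:minimum}}
\label{sec:minimum}

Theorem~\ref{thm:main} leaves only the case in which $c_1$ and $c_2$ have the same ceiling. In that case the first two groups can usually be merged. The next lemma covers the instances for which they cannot.

\begin{lemma}
\label{lem:special}
Let $m\ge4$ be an integer and let $a>m-1$. The instance with one task of period $a$, $m-2$ tasks of period $m-\frac12$, and one task of period $4m-2$ is schedulable.
\end{lemma}

\begin{proof}
Denote the first task by $\mathsf x$ and the last by $\mathsf z$. Let $w$ be the word of length $m-1$ that consists of $\mathsf x$ followed by the $m-2$ middle tasks. We use the schedule $|\mathsf z\,ww\,\mathsf x\,ww|$ and check Lemma~\ref{lem:criteria}(ii).

All gaps of $\mathsf z$ equal $4m-2$. The gaps of a middle task alternate between $m-1$ and $m$, so $l$ consecutive ones have sum at most $\lceil l(m-\frac12)\rceil$. The gaps of $\mathsf x$ repeat the sequence $m-1,\,m-1,\,1,\,m-1,\,m$. A gap $1$ lies between any two gaps $m$, so $l$ consecutive gaps have sum at most $l(m-1)+1\le\lceil la\rceil$.
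\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimum}]
Since $D(A)\le1$, we have $m\ge2$ and $B=\lceil c_2\rceil\ge\max\{m,3\}$. The hypothesis reads $D(A)\le1-\sigma$, where $\sigma=g(m+1)$. If $B\ge m+1$ or $B=m=3$, then $g(B)\le\sigma$ and Theorem~\ref{thm:main} applies. So assume that $m\ge4$ and $m-1<c_1<c_2\le m$. Put
\[
\delta=\frac1{c_1}-\frac1{c_2}<\frac1{m(m-1)}.
\]
If $q_2\delta\le\sigma$, then lowering every period $c_2$ to $c_1$ gives an instance with two values and density at most $1$. Theorem~\ref{thm:two} and Lemma~\ref{lem:basic} finish this case.

Otherwise,
\[
q_2>\frac\sigma\delta>\frac{(m-1)^2}{m+1}>m-3.
\]
Also $q_1+q_2<m$, because $D(A)<1$. Hence $q_1=1$ and $q_2=m-2$, and so $\delta>\frac\sigma{m-2}>\frac1{m(m+1)}$. It follows that $\frac1{c_2}<\frac1{m-1}-\frac1{m(m+1)}$, that is,
\[
c_2>m-\frac{2m}{m^2+1}>m-\frac12.
\]
The first two groups have total frequency $\delta+\frac{m-1}{c_2}\ge\delta+\frac{m-1}m$. Therefore
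\[
\frac{q_3}{c_3}\le\frac1m-\sigma-\delta<\frac1{m(m+1)}\le\frac1{4m-2}.
\]
Thus $A$ arises from the instance of Lemma~\ref{lem:special} with $a=c_1$ by the operations of Lemma~\ref{lem:basic}.
\end{proof}

\section{Proof of Theorem~\ref{thm:optimal}}
\label{sec:optimal}

The extremal instances for parts (i) and (ii) are those of \citet{Kawamura2025}. We derive their unschedulability from a double counting lemma, which also handles part (iii).

\begin{lemma}
\label{lem:count}
Let $a\le b$ be positive integers. Suppose that a schedule meets the requirements of $q$ tasks of period $a$ and of $q'$ further tasks of period $b$, and that some day is used by none of these tasks. Then
\[
\frac qa+\frac{q'+1}b\le1.
\]
\end{lemma}

\begin{proof}
Shift the schedule so that the unused day is $a-1$. Classify the $ab$ pairs of integers $(i,j)$ with $0\le i<a$ and $0\le j<b$ by what happens on day $i+j$. For fixed $j$, these days form a window of $a$ days, which contains each of the first $q$ tasks. For fixed $i$, they form a window of $b$ days, which contains each of the other $q'$ tasks and also the day $a-1$. Hence $ab\ge bq+a(q'+1)$.
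\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Theorems~\ref{thm:main} and~\ref{thm:minimum} and the monotonicity of $g$ show that the thresholds in (i) and (ii) are at least the stated values. Theorem~\ref{thm:many} shows that the threshold in (iii) is at least $1-2/b$. We give matching integer-valued instances.

For integers $m\ge2$ and $c>m+1$, consider
\[
(m,\underbrace{m+1,\dots,m+1}_{m-1},c).
\]
This instance is unschedulable by Lemma~\ref{lem:count}, because $\frac1m+\frac m{m+1}>1$. Its density is $1-g(m+1)+1/c$. Letting $c\to\infty$ proves (ii). With $m=B-1$, it also proves (i).

For (iii), let $m=\lceil\sqrt b\,\rceil\ge3$ and consider
\[
A=(\underbrace{m,\dots,m}_{m-1},\;m^2+m-1,\;\underbrace{m^2+2m-1,\dots,m^2+2m-1}_{m-1},\;m^3).
\]
It has four values, its second value is at least $b$, and
\[
1-D(A)=\frac{3m-1}{m(m^2+2m-1)}-\frac1{m^2+m-1}-\frac1{m^3}
=\frac2{m^2}+O(m^{-3})=\frac2b+O(b^{-3/2}).
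\]
Suppose that $A$ has a valid schedule. Group~1 takes at least $m-1$ of any $m$ consecutive days, so any two other days are at least $m$ apart. Delete the days of group~1 and renumber the rest consecutively. The task of group~2 had gaps less than $(m+1)m$, so it now has gaps at most $m$. The tasks of group~3 had gaps less than $(m+2)m$, so they now have gaps at most $m+1$. The last task still occurs. Lemma~\ref{lem:count} gives $\frac1m+\frac m{m+1}\le1$, a contradiction.
\end{proof}

Lemma~\ref{lem:count} also decides schedulability exactly when the two smaller values are integers and the third group has low frequency.

\begin{corollary}
\label{cor:light}
Let $A$ have three values $c_1<c_2<c_3$, where $c_1$ and $c_2$ are integers and $q_3/c_3\le1/c_2$. Then $A$ is schedulable if and only if $\frac{q_1}{c_1}+\frac{q_2+1}{c_2}\le1$.
\end{corollary}

\begin{proof}
Necessity is Lemma~\ref{lem:count}. Conversely, under the inequality, Theorem~\ref{thm:two} schedules $q_1$ tasks of period $c_1$ together with $q_2+1$ tasks of period $c_2$. By Lemma~\ref{lem:basic}, one of the latter tasks can be replaced by group~3.
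\end{proof}

\section{Future Work}
\label{sec:future}

For four values, we have determined the threshold only asymptotically, and only in terms of the second value. An exact formula remains to be found.

For general $d\ge3$, let $\gamma_d$ be the infimum of all $\gamma$ such that density at most $1-\gamma/c_2$ guarantees a schedule for every real-valued instance with $d$ values. Theorems~\ref{thm:many} and~\ref{thm:optimal} give $\gamma_3=1$, $\gamma_4=2$, and $\gamma_d\le d-2$. The lower bound of \citet{Fetik} implies that the sequence $\gamma_d$ is unbounded. We do not know whether it grows linearly.

\end{document}
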